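# Maintaining the Optimal Matching Weight in General Graphs with Small Edge Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $G$ be a graph on $n$ vertices, not necessarily bipartite, whose edges have weights in $\{1,\dots,W\}$ and are inserted and deleted one at a time. For a static graph, a maximum weight matching costs at most $O(W)$ maximum cardinality matchings. We ask whether a factor of $W$ also pays for the weights under updates.

We give a Monte Carlo algorithm that maintains the exact weight of a maximum weight matching in $\tilde O(Wn^{1.407})$ worst-case time per update. We know of no earlier truly subquadratic bound for general graphs, even for $W=2$. For bipartite graphs, the earlier algebraic bound grows like $W^{2.405}n^{1.405}$ in the worst case.

We also maintain the set of weights of all perfect matchings in $\tilde O(Wn^{1.83})$ worst-case time per update. This gives the minimum weight of a perfect matching and decides exact matching. Both algorithms maintain values, not the edges of a matching. Our main tool is an approximate matrix inverse whose error does not grow under updates.

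## 1 Introduction

We are given a graph $G=(V,E)$ on a fixed set of $n$ vertices, with weights $w:E\to\{1,\dots,W\}$. An *update* inserts or deletes one edge. After each update we must report $\mathrm{OPT}(G)$, the largest weight of a matching in $G$. We write $m=|E|$ and assume throughout that $W\le n^{O(1)}$. The notation $\tilde O$ hides factors polylogarithmic in $n$, and $\omega<2.372$ is an exponent for matrix multiplication.

For static graphs, small weights are cheap. Kao, Lam, Sung and Ting [17] reduced the bipartite problem to $W$ maximum cardinality matching problems. Huang and Kavitha [14] extended this to general graphs, and Pettie [22] simplified their reduction. Together with the recent almost-linear time algorithm for cardinality matching [21], this gives a randomized running time of $W(n+m)^{1+o(1)}$.

Under updates, the size of a maximum cardinality matching can be maintained in $O(n^{1.407})$ time [4, 24]. This suggests a question about the theorem of Huang and Kavitha: *do weights still cost only a factor of $W$ when the graph changes?*

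Their reduction does not answer it. Each of its $W$ working graphs is built from the Gallai-Edmonds decompositions of the earlier ones, and these are unstable. For instance, let the edges of weight 2 form a path on an odd number of vertices. Let the edges of weight 1 form a clique on its first, third, fifth, … vertices. Extending the path by one edge removes the whole clique from the second working graph.

For bipartite graphs there is a way around this. One *unfolds* $G$ into a single unweighted graph on $Wn$ vertices whose matching number is $\mathrm{OPT}(G)$ [17]. The dynamic algorithms of [3, 24] work this way. However, they pay more than $W^2$ for the weights, and the unfolding already fails for a triangle with all weights 2. Table 1 lists the known bounds.

| Quantity | Graphs | Update time | Source |
|---|---|---|---|
| Maximum cardinality | general | $O(n^{1.407})$ | [4, 24] |
| Maximum weight | bipartite | $O(W^{2.495}n^{1.495})$ | Sankowski (2007) [24] |
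| Maximum weight | bipartite | $\tilde O(w(e)\,\mathrm{OPT}^{1.405})$ | van den Brand, Kumar and Zhang (2026) [3] |
| Maximum weight, or minimum weight of a perfect matching | general | $O(m+n\log n)$ | reoptimization [2, 12] |
| Maximum weight | general | $\tilde O(Wn^{1.407})$ | Theorem 1.1 |
| Maximum weight | general | $\tilde O(w(e)\,\mathrm{OPT}^{1.405})$ | Theorem 1.3 with [3] |
| All weights of perfect matchings | general | $\tilde O(Wn^{1.83})$ | Theorem 1.2 |

Table 1: Exact dynamic algorithms. Here $e$ is the updated edge. Reoptimization is deterministic and also maintains the matching itself. The third decimal of an exponent depends on the matrix multiplication bounds used.

### 1.1 Our Contributions and Technique

We show that a factor of $W$ over the cardinality bound of [4] suffices.

**Theorem 1.1.** *After $\tilde O(Wn^\omega)$ preprocessing time, the value $\mathrm{OPT}(G)$ of a general graph with weights in $\{1,\dots,W\}$ can be maintained in $\tilde O(Wn^{1.407})$ worst-case time per update. With high probability, all answers over a polynomial number of updates are correct, even if the updates depend on earlier answers.*

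On dense graphs this beats reoptimization whenever $W\le n^{0.59}$. The linear dependence on $W$ is new for bipartite graphs as well.

Perfect matchings are harder. The usual reduction to maximum weight matching raises the weights to about $nW$, which makes Theorem 1.1 useless. A second idea restores a bound that is linear in $W$, and it yields more than the optimum.

**Theorem 1.2.** *With the same preprocessing time and the same guarantee of correctness, the set $\{w(M): M\text{ is a perfect matching of }G\}$ can be reported after every update in $\tilde O(Wn^{1.83})$ worst-case time.*

In particular, we can maintain in subquadratic time whether a graph with red and blue edges has a perfect matching with exactly $k$ red edges, for all $k$ at once.

Our analysis also repairs the unfolding. The unfolded graph of [17] has copies $v_1,\dots,v_W$ of each vertex $v$. An edge $uv$ becomes the edges $u_iv_j$ with $i+j=w(uv)+1$. For $u<v$, put the *same* indeterminate $r_{uv}$ in all these positions $(u_i,v_j)$, put $-r_{uv}$ in the transposed positions, and put zeros elsewhere. We call the result the *tied Tutte matrix* of the unfolding.

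**Theorem 1.3.** *For every graph $G$ with weights in $\{1,\dots,W\}$, the tied Tutte matrix of the unfolding has rank $2\,\mathrm{OPT}(G)$.*

For the triangle with weights 2, the unfolding is a 6-cycle. Its Tutte matrix has rank 6, and tying lowers the rank to the correct value 4. Theorem 1.3 carries the output-sensitive bound of [3] over to general graphs.

The ideas are as follows. Let $T$ be the Tutte matrix of $G$, with the entries of each edge $e$ multiplied by $t^{-w(e)}$. Then $\det(I+T)$ has a pole of order $2\,\mathrm{OPT}(G)$ at $t=0$. This determinant can have $\Theta(nW)$ terms, so a direct use of dynamic matrix inversion costs an extra factor of $nW$. However, $(I+T)^{-1}$ has no pole at all, and we keep only $2W+1$ terms per entry. After some updates, nearly all of the stored terms may be wrong. Yet the stored matrix remains the exact inverse of a matrix so close to $I+T$ that its determinant has a pole of the same order.

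For Theorem 1.2, each update needs one entry of an inverse in full. We maintain a random $\ell\times\ell$ projection of the inverse to $O(nW/\ell)$ terms, and we reconstruct the entry with its help. The reconstruction makes no assumption on invariant factors. This matters because the invariant factors of a weighted Tutte matrix can be far from generic.

### 1.2 Related Work

Random evaluation of the Tutte matrix goes back to Lovász [20]. Cygan, Gabow and Sankowski [8] used its weighted form to find a minimum weight perfect matching in $\tilde O(Wn^\omega)$ time. For static algorithms with large weights see [9], and for dynamic approximation see [6].

Sankowski [23, 24] introduced subquadratic dynamic matrix inversion and applied it to matchings. The two levels of batching in Section 3.2 are due to van den Brand, Nanongkai and Saranurak [4]. The auxiliary vertices in Section 4 adapt a device of [24].

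Backward error analysis of dynamic inverses over the reals appears in Anand, van den Brand, Ghadiri and Zhang [1]. Caruso, Roe and Vaccon [5] showed that step-by-step estimates can greatly overstate the loss of precision in ultrametric computations. Theorem 1.3 combines our Lemma 3.1 with the classical relation between block Hankel rank and McMillan degree [15].

Our reconstruction follows the block Wiedemann method of Coppersmith [7], as developed by Kaltofen and Villard [16]. Frandsen and Sankowski [11] maintain the characteristic polynomial of a generic matrix in $\tilde O(n^2)$ time per update. Karczmarz and Sankowski [18] use generic matrices for dynamic distances in digraphs.

## 2 Our Method and Preliminaries

We first fix the algebraic tools and then state the invariants of the algorithm.

**Laurent series.** Let $\mathbb F=\mathbb Z_p$, where $p=n^{O(1)}$ is a sufficiently large prime. For a matrix $A$ over the field $\mathbb F((t))$ of Laurent series, $\operatorname{ord}A$ is the least exponent of $t$ that occurs in $A$. Thus
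$$\operatorname{ord}(AA')\ge \operatorname{ord}A+\operatorname{ord}A',\qquad \operatorname{ord}(A+A')\ge\min(\operatorname{ord}A,\operatorname{ord}A').$$
We write $A\equiv A' \pmod{t^L}$ if $\operatorname{ord}(A-A')\ge L$. The *truncation* $[A]_L$ drops all terms with exponent at least $L$. The geometric series gives the following fact.

(∗) If $\operatorname{ord}Z\ge c\ge1$, then $I+Z$ is invertible, $(I+Z)^{-1}\equiv I \pmod{t^c}$, and $\operatorname{ord}\det(I+Z)=0$.

For an index set $J$, we write $A_{J*}$, $A_{*J}$ and $A_{JJ}$ for the rows, the columns and the principal submatrix indexed by $J$.

**Polynomial matrices.** Let $\mathrm{MM}(x,y,z)$ bound the cost of a matrix product over $\mathbb F$ with dimensions $x,y,z$, in any order. If the entries are polynomials of degree $d\ge1$, the cost is $\tilde O(d\cdot \mathrm{MM}(x,y,z))$. We use the parameters of [4], for which the known bounds [25] give
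$$\mathrm{MM}(n,n^{0.855},n)=O(n^{2.262}),\qquad \mathrm{MM}(n,n^{0.855},n^{0.551})=O(n^{1.958}).\tag{2.1}$$

**Proposition 2.1.**

(i) [19] *The determinant of a $\mu\times\mu$ matrix over $\mathbb F[t]$ of degree at most $d\ge 1$ can be computed in $\tilde O(\mu^\omega d)$ time.*

(ii) [13] *Let $A\in\mathbb F[t]^{\mu\times2\mu}$ and $\sigma\ge1$. A basis of the module $\{z\in\mathbb F[t]^{2\mu}:Az\equiv0 \pmod{t^\sigma}\}$ can be computed in $\tilde O(\mu^\omega\sigma)$ time. The basis has degree at most $\sigma$ and is minimal: for every $d$, each element of degree at most $d$ is an $\mathbb F[t]$-combination of basis vectors of degree at most $d$.*

**Lemma 2.1.** *Let $A$ be an invertible $\mu\times\mu$ matrix of Laurent polynomials with $\operatorname{ord}A\ge-a$ and $\operatorname{ord}A^{-1}\ge-a$, where $a\ge0$. For $L\ge1$, we can compute $[A^{-1}]_L$ in $\tilde O(\mu^\omega(a+L))$ time.*

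*Proof.* Let $\sigma=L+3a$. Compute a basis of the module of pairs $(c,d)$ with $t^aAc\equiv t^{2a}d \pmod{t^\sigma}$. For every unit vector $e_i$, the module contains $([t^aA^{-1}e_i]_\sigma,e_i)$. Hence the $d$-parts of the basis span $\mathbb F^\mu$ at $t=0$.

Choose $\mu$ basis vectors, with parts $C$ and $D$, such that $D(0)$ is invertible. Then $t^aACD^{-1}\equiv t^{2a}I \pmod{t^\sigma}$. Multiplying by $t^{-2a}A^{-1}$, which has order at least $-3a$, gives $t^{-a}CD^{-1}\equiv A^{-1} \pmod{t^L}$. Newton iteration yields the required $L+a$ terms of $D^{-1}$. ∎

**Pfaffians.** A skew-symmetric matrix $A$ satisfies $\det A=(\operatorname{Pf}A)^2$. Here $\operatorname{Pf}A$ is a signed sum, over the perfect matchings of the index set, of the products of the corresponding entries. If $A$ is invertible and $u\ne v$, then
$$\operatorname{Pf}\big(A+c(e_ue_v^\top-e_ve_u^\top)\big)=\operatorname{Pf}A\cdot\big(1+c\,(A^{-1})_{vu}\big).\tag{2.2}$$
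Indeed, the left side is affine in $c$, and its logarithmic derivative at $c=0$ is half that of the determinant.

**Randomness.** All random choices are made during preprocessing. In particular, we draw an independent uniform $r_{uv}\in\mathbb F$ for each pair $u<v$.

Fix the coins of the adversary, and consider the updates that it makes when it receives correct answers. This sequence is independent of our choices, because correct answers are unique. For each graph in the sequence, we will require some events that fail with probability $n^{O(1)}/p$. If all of them hold, the actual run follows this sequence and every answer is correct. A union bound therefore suffices, even against adaptive updates. A run that exceeds its time bound is cut off.

**The invariants.** The algorithm has integer parameters $a\ge0$ and $b\ge1$, and we put $L=2a+b$. It follows a changing invertible matrix $B$ that is always *tame*, meaning that
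$$\operatorname{ord}B\ge-a\quad\text{and}\quad\operatorname{ord}B^{-1}\ge0.\tag{2.3}$$
It stores a *near-inverse* of $B$, which is an invertible matrix $Y$ with
$$Y^{-1}\equiv B \pmod{t^b}.\tag{2.4}$$
We will see that (2.4) survives both an exact update and truncation at $t^L$, with no decrease in $b$.

## 3 Our algorithm

For each edge $uv$ with $u<v$, put $T_{uv}=-T_{vu}=r_{uv}t^{-w(uv)}$. All other entries of $T$ are zero. For Theorem 1.1 we take
$$B=I+T,\qquad a=W,\qquad b=1,$$
and we report $-\frac12\operatorname{ord}\det B$.

Section 4 uses the same algorithm, so we describe it for any tame $n\times n$ matrix $B$ whose entries have exponents in $[-a,L)$. An update names two indices $u,v$ and may replace $B_{uv}$ and $B_{vu}$. We are also given a batch size $\ell$ and a fixed set $S$ of $O(\ell)$ indices. For Theorem 1.1, $S$ is empty.

**The algorithm.** Divide the updates into *epochs* of length $\ell$. Let $B_i$ be the matrix at the start of epoch $i\ge0$. Let $J_i$ consist of $S$ and the indices named in epoch $i$.

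- Initially, compute $\operatorname{ord}\det B_0$ and $Y_0=[B_0^{-1}]_L$.

- To pass from $Y_i$ to $Y_{i+1}$, let $J=J_i$, $\Delta=(B_{i+1}-B_i)_{JJ}$ and $\Gamma=I+(Y_i)_{JJ}\Delta$. Put
$$P_i=\big[(Y_i)_{*J}\,\Delta\,\Gamma^{-1}\big]_L,\qquad Q_i=(Y_i)_{J*},\qquad Y_{i+1}=[Y_i-P_iQ_i]_L.\tag{3.1}$$

- After an update in epoch $i+1$, let $J$ consist of $J_i$ and the indices named so far in epoch $i+1$. Form $\Delta=(B-B_i)_{JJ}$ and $\Gamma=I+(Y_i)_{JJ}\Delta$. Return
$$\operatorname{ord}\det B_i+\operatorname{ord}\det\Gamma\qquad\text{and}\qquad\big[\Gamma^{-1}(Y_i)_{JJ}\big]_b.\tag{3.2}$$

For epoch 0 we set $B_{-1}=B_0$, $Y_{-1}=Y_0$ and $J_{-1}=S$. The answers in epoch $i+1$ use $Y_i$, which leaves us a whole epoch to prepare $Y_{i+1}$.

### 3.1 Correctness of our algorithm

We begin with the matching matrix.

**Lemma 3.1.** *For a fixed graph $G$, with probability at least $1-n/p$, the matrix $B=I+T$ satisfies $\operatorname{ord}\det B=-2\,\mathrm{OPT}(G)$ and is tame for $a=W$.*

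*Proof.* First regard the $r_{uv}$ as indeterminates over $\mathbb Z$. Expansion in principal minors gives
$$\det B=\sum_{U\subseteq V}(\operatorname{Pf}T_{UU})^2.$$
Each term of a Pfaffian comes from a matching $M$ and has exponent $-w(M)$. So no exponent below $-2\,\mathrm{OPT}(G)$ occurs in $\det B$.

Let $f$ be the coefficient of $t^{-2\,\mathrm{OPT}(G)}$. It has degree at most $n$ in the $r_{uv}$. For an optimal matching $M$, the monomial $\prod_{e\in M}r_e^2$ has coefficient 1 in $f$. Hence $f$ is nonzero modulo $p$.

We claim that no exponent below $-2\,\mathrm{OPT}(G)$ occurs in any cofactor of $B$. Give the $r_{uv}$ arbitrary real values and let $t>0$ be real. Since $T$ is skew-symmetric,
$$\|Bx\|^2=\|x\|^2+\|Tx\|^2\ge\|x\|^2\qquad\text{for all }x\in\mathbb R^n.$$
Thus the entries of $B^{-1}$ have absolute value at most 1. Every cofactor is therefore at most $\det B=O(t^{-2\,\mathrm{OPT}(G)})$ in absolute value as $t\to0$. Its coefficients at lower exponents vanish for all real values of the $r_{uv}$, so they are zero polynomials. This proves the claim over $\mathbb Z$, and hence modulo $p$.

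By the Schwartz-Zippel lemma, $f$ vanishes at our random point with probability at most $n/p$. Otherwise $\operatorname{ord}\det B=-2\,\mathrm{OPT}(G)$, and Cramer's rule gives $\operatorname{ord}B^{-1}\ge0$. The bound $\operatorname{ord}B\ge-W$ is immediate. ∎

The next lemma handles truncation.

**Lemma 3.2.** *Let $B$ be tame and let $X\equiv B \pmod{t^b}$. Then $X$ is invertible, and $Y=X^{-1}$ has the following properties.*

(i) *$Y\equiv B^{-1} \pmod{t^b}$, $\operatorname{ord}Y\ge0$, and $\operatorname{ord}\det X=\operatorname{ord}\det B$.*

(ii) *Every $Y'\equiv Y \pmod{t^L}$ is a near-inverse of $B$.*

*Proof.* Write $X=B(I+Z)$ with $Z=B^{-1}(X-B)$. By (2.3), $\operatorname{ord}Z\ge b$. Invertibility and (i) now follow from (∗).

For (ii), write $Y'=Y(I+Z')$ with $Z'=X(Y'-Y)$. Since $\operatorname{ord}X\ge-a$, we have $\operatorname{ord}Z'\ge L-a=a+b$. By (∗), $Y'$ is invertible, and
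$$Y'^{-1}-X=\big((I+Z')^{-1}-I\big)X$$
has order at least $(a+b)-a=b$. ∎

We now turn to updates.

**Lemma 3.3.** *Let $B$ and $B'$ be tame matrices that agree outside $J\times J$, and let $Y$ be a near-inverse of $B$. Put $\Delta=(B'-B)_{JJ}$ and $\Gamma=I+Y_{JJ}\Delta$. Then $\Gamma$ is invertible and the following hold.*

(i) *$\operatorname{ord}\det B'=\operatorname{ord}\det B+\operatorname{ord}\det\Gamma$.*

(ii) *$Y^*=Y-Y_{*J}\Delta\Gamma^{-1}Y_{J*}$ is a near-inverse of $B'$, and $Y^*_{JJ}=\Gamma^{-1}Y_{JJ}$.*

(iii) *$\operatorname{ord}\Gamma\ge-a$ and $\operatorname{ord}\Gamma^{-1}\ge-a$.*

*Proof.* Let $X=Y^{-1}$ and $X'=X+(B'-B)$. Then $X'-B'=X-B$, so $X'\equiv B' \pmod{t^b}$. By Lemma 3.2, $X'$ is invertible.

The matrix determinant lemma gives $\det X'=\det X\det\Gamma$. Thus $\Gamma$ is invertible, and (i) follows from Lemma 3.2(i).

The Woodbury identity says that $Y^*=X'^{-1}$, so $Y^*$ is a near-inverse of $B'$. Moreover,
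$$Y^*_{JJ}=\big(I-(\Gamma-I)\Gamma^{-1}\big)Y_{JJ}=\Gamma^{-1}Y_{JJ}.$$
This proves (ii).

It also gives $\Gamma^{-1}=I-\Gamma^{-1}Y_{JJ}\Delta=I-Y^*_{JJ}\Delta$. Both $Y$ and $Y^*$ have nonnegative order, and $\operatorname{ord}\Delta\ge-a$. This proves (iii). ∎

**Theorem 3.1.** *Suppose that $B$ is tame at all times. Then each $Y_i$ is a near-inverse of $B_i$, and (3.2) returns $\operatorname{ord}\det B$ and $[(B^{-1})_{JJ}]_b$.*

*Proof.* Lemma 3.2(ii) shows that $Y_0$ is a near-inverse of $B_0$. Suppose that $Y_i$ is a near-inverse of $B_i$. Let $Y^*$ be the near-inverse of $B_{i+1}$ given by Lemma 3.3(ii).

Since $\operatorname{ord}Q_i\ge0$, the truncation of $P_i$ changes $P_iQ_i$ only in exponents at least $L$. Hence $Y_{i+1}\equiv Y^* \pmod{t^L}$, and Lemma 3.2(ii) completes the induction. The statement about (3.2) follows from Lemma 3.3(i), Lemma 3.3(ii) and Lemma 3.2(i). ∎

### 3.2 Implementation

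The entries of $Y_i$ and $Q_i$ have exponents in $[0,L)$, and those of $P_i$ have exponents in $[-2a,L)$. All our arithmetic therefore involves Laurent polynomials with exponents in a range of length $O(L)$.

Fix $k$ with $\ell\le k\le n$. Truncation is additive, so (3.1) gives
$$Y_j=\Big[Y_h-\sum_{i=h}^{j-1}P_iQ_i\Big]_L\qquad(h\le j).\tag{3.3}$$
We store one matrix $Y_h$ explicitly, together with the later factors. We keep $j-h=O(k/\ell)$, so the sum is a single product of inner dimension $O(k)$. From this representation we can obtain

- one entry of $Y_j$ in $\tilde O(Lk)$ time,
- any $O(\ell)$ rows and columns in $\tilde O(L\cdot\mathrm{MM}(n,k,\ell))$ time, and
- the whole matrix in $\tilde O(L\cdot\mathrm{MM}(n,k,n))$ time.

At the start of epoch $i+1$ we have the representation of $Y_i$, its principal submatrix on $J_i$, and the previously reported value $\operatorname{ord}\det B_i$. The epoch involves four tasks.

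(i) At each update, extend the principal submatrix of $Y_i$ by the two named indices. This takes $O(\ell)$ entries. Then evaluate (3.2) by Proposition 2.1(i) and Lemma 2.1, which applies because of Lemma 3.3(iii). The time is $\tilde O(L(\ell k+\ell^\omega))$.

(ii) During the first half of the epoch, compute $P_i$ and $Q_i$. This needs the rows and columns of $Y_i$ indexed by $J_i$, and $[\Gamma^{-1}]_{L+a}$. The total time is $\tilde O(L(\mathrm{MM}(n,k,\ell)+\ell^\omega))$, which we spread evenly over these updates. Afterwards $Y_{i+1}$ is represented.

(iii) During the second half, compute the principal submatrix of $Y_{i+1}$ on $J_{i+1}$. At the midpoint $O(\ell)$ indices are waiting, and at most two arrive per update. Adding a sufficiently large constant number of indices per update clears them all by the end of the epoch. The time per update is $\tilde O(L\ell k)$.

(iv) Once every $\lceil k/\ell\rceil$ epochs, start computing the current $Y_i$ explicitly. Spread the work over $\lceil k/\ell\rceil$ epochs. Then let the result replace $Y_h$, and discard the factors that are no longer needed.

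Preprocessing takes $\tilde O(Ln^\omega)$ time, by Proposition 2.1(i) and Lemma 2.1. Adding up the costs gives the following theorem.

**Theorem 3.2.** *Suppose that $B$ is tame at all times and has exponents in $[-a,L)$. After $\tilde O(Ln^\omega)$ preprocessing time, each update naming $u,v$ can be processed in worst-case time*
$$\tilde O\left(L\Big(\ell k+\ell^\omega+\frac{\mathrm{MM}(n,k,\ell)}{\ell}+\frac{\mathrm{MM}(n,k,n)}{k}\Big)\right).\tag{3.4}$$
*The update returns $\operatorname{ord}\det B$ and the principal submatrix of $[B^{-1}]_b$ on $S\cup\{u,v\}$.*

For the matching matrix, $L=2W+1$. Take $\ell=n^{0.551}$ and $k=n^{0.855}$, rounded to integers. By (2.1), each of the four terms in (3.4) is $O(n^{1.407})$. Together with Lemma 3.1, this proves Theorem 1.1.

### 3.3 Unfolding a general graph

*Proof of Theorem 1.3.* Let $\mathbb K$ be the field of rational functions in the $r_{uv}$, and let $\mathcal O=\mathbb K[[t]]$. The proof of Lemma 3.1 shows that over $\mathbb K((t))$ we have $\operatorname{ord}\det B=-2\,\mathrm{OPT}(G)$ and $\operatorname{ord}B^{-1}\ge0$.

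Write $T=\sum_{d\ge1}T_dt^{-d}$. The tied Tutte matrix is the block matrix $H=(T_{i+j-1})_{i,j=1}^W$. For $x=\sum_{j\ge1}x_jt^{j-1}\in\mathcal O^n$ and $i\ge1$, the coefficient of $t^{-i}$ in $Tx$ is $\sum_jT_{i+j-1}x_j$. Hence
$$\operatorname{rank}H=\dim_{\mathbb K}\,(T\mathcal O^n+\mathcal O^n)/\mathcal O^n.$$

Since $\operatorname{ord}B^{-1}\ge0$, we have $\mathcal O^n\subseteq B\mathcal O^n$. Therefore $T\mathcal O^n+\mathcal O^n=B\mathcal O^n+\mathcal O^n=B\mathcal O^n$. Finally, $B\mathcal O^n/\mathcal O^n\cong\mathcal O^n/B^{-1}\mathcal O^n$. By the Smith form over $\mathcal O$, this space has dimension $\operatorname{ord}\det B^{-1}=2\,\mathrm{OPT}(G)$. ∎

The same proof works for random values in $\mathbb F$ whenever the conclusion of Lemma 3.1 holds. Van den Brand, Kumar and Zhang [3] maintain the rank $\rho$ of a matrix in $\tilde O(\rho^{1.405})$ time per entry update. Updating an edge $e$ changes $2w(e)$ entries of $H$. All intermediate ranks are $O(\mathrm{OPT})$, where $\mathrm{OPT}\ge w(e)$ is the optimum of the graph that contains $e$. This gives the bound $\tilde O(w(e)\,\mathrm{OPT}^{1.405})$ in Table 1.

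## 4 Our algorithm for perfect matchings

We now prove Theorem 1.2. We may assume that $n$ is even.

**The auxiliary graph.** Add vertices $z_1,\dots,z_n$ and $z'_1,\dots,z'_n$ to $G$. Join each $z_i$ to $z'_i$ and to all of $V$. For $0\le s\le n/2$, let $G_s$ be this graph together with the *switch edges* $z'_{2i-1}z'_{2i}$ for $i\le s$. All added edges have weight 0.

Each switch edge used by a perfect matching forces two of the $z_i$ to be matched into $V$. So $G_s$ has a perfect matching if and only if $G$ has a matching that misses at most $2s$ vertices. The perfect matchings of $G_0$ have the same set of weights as those of $G$.

We keep $s$ as small as possible, subject to $G_s$ having a perfect matching. When $G$ is updated, we proceed in three steps.

1. If $s<n/2$, increase $s$ by one.
2. Apply the update.
3. Decrease $s$ for as long as $s>0$ and $G_{s-1}$ has a perfect matching.

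An update changes the matching number by at most one. Hence these steps make $O(1)$ edge changes and $O(1)$ tests, and every graph that they visit has a perfect matching. If $s>0$ at the end, we report the empty set.

**The matrix.** Draw $r_{uv}$ for all pairs of the $3n$ vertices. Let $A$ be the skew-symmetric matrix with
$$A_{uv}=r_{uv}(t+2)^{w(uv)}(t+1)^{W-w(uv)}$$
for every edge $uv$ of $G_s$ with $u<v$, and with zeros at non-edges.

Both $A(0)$ and the coefficient of $t^W$ in $A$ are random evaluations of the Tutte matrix of $G_s$. We require both to be invertible, which fails with probability $O(n/p)$. We have
$$\operatorname{Pf}A=(t+1)^{3nW/2}\,g\Big(1+\frac1{t+1}\Big),\qquad g(x)=\sum_M\pm\, x^{w(M)}\prod_{e\in M}r_e,$$
where $M$ ranges over the perfect matchings of $G_s$.

Distinct matchings give distinct monomials in the $r_e$. So, except with probability $O(n^2W/p)$, the exponents that occur in $g$ are exactly the weights of these matchings. We obtain $g$ from $\operatorname{Pf}A$ by two Taylor shifts and a reversal, in $\tilde O(nW)$ time.

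It therefore suffices to maintain $\operatorname{Pf}A$, up to a nonzero constant factor. By (2.2), the rational function $(A^{-1})_{vu}$ gives the Pfaffian after a change to the edge $uv$. It also settles the test in step 3 before the switch edge is removed: we check whether the new Pfaffian would be zero. The remaining task is to compute one entry of $A^{-1}$ exactly.

### 4.1 Reconstructing an entry

Let $\ell\le n$. During preprocessing, choose a $3n\times\ell$ matrix $R$ whose entries are independent uniform polynomials of degree less than $W$. Put
$$N=3nW,\qquad h=\lfloor N/\ell\rfloor+1,\qquad \delta=h+W.$$
For a pair $u,v$, let
$$\hat R=(R\mid e_u\mid e_v),\qquad \Phi=\hat R^\top A^{-1}\hat R.$$
The matrix $\Phi$ is skew-symmetric of size $\mu=\ell+2$, and $(A^{-1})_{vu}$ is one of its entries. Its entries are power series because $A(0)$ is invertible.

**Lemma 4.1.** *Fix $A$ as above. With probability at least $1-N/p$ over $R$, the following holds for all $u,v$. There are $\mu\times\mu$ polynomial matrices $C,D$ of degree at most $\delta$, with $\det C\ne0$, such that $\Phi C=D$.*

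*Proof.* Consider the module $\mathcal Q=\mathbb F[t]^{3n}/A\,\mathbb F[t]^{3n}$. The leading coefficient of $A$ is invertible. By division with remainder, each class in $\mathcal Q$ has a unique representative of degree less than $W$. Thus $\dim_{\mathbb F}\mathcal Q=N$.

Let $\Lambda_R$ be the $\mathbb F$-linear map that sends a vector $c\in\mathbb F[t]^\ell$ of degree less than $h$ to the class of $Rc$. The matrix of $\Lambda_R$ is linear in the coefficients of $R$. Let $\rho\le N$ be its rank when these coefficients are indeterminates. With probability at least $1-N/p$, the random $R$ attains this rank. Assume that it does.

We first use a standard property of maps of largest rank in a linear space (see [10]). For every $3n\times\ell$ matrix $R'$ of degree less than $W$,
$$\Lambda_{R'}(\ker\Lambda_R)\subseteq\operatorname{im}\Lambda_R.\tag{4.1}$$
To see this, suppose that $c\in\ker\Lambda_R$ and $\Lambda_{R'}c\notin\operatorname{im}\Lambda_R$. Choose $c_1,\dots,c_\rho$ with independent images under $\Lambda_R$, and let $\varepsilon$ be an indeterminate. The images of $c_1,\dots,c_\rho,c/\varepsilon$ under $\Lambda_R+\varepsilon\Lambda_{R'}$ are polynomial in $\varepsilon$ and are independent at $\varepsilon=0$. So $\Lambda_{R+\varepsilon R'}$ has rank greater than $\rho$, which is impossible.

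Since $\ell h>N$, the kernel of $\Lambda_R$ contains a nonzero vector $c$. Let $q\ne0$ be one of its coordinates, say the $i$-th. For any vector $y$ of degree less than $W$, apply (4.1) with $R'=ye_i^\top$. It shows that the class of $qy$ lies in $\operatorname{im}\Lambda_R$. Such vectors $y$ represent all classes, so $q\mathcal Q\subseteq\operatorname{im}\Lambda_R$.

As $\deg q<h$, we can choose a monic multiple $\hat q$ of $q$ of degree exactly $h$. For each column $y$ of $\hat R$, there is then a vector $c_y$ of degree less than $h$ with
$$\hat q\,y-Rc_y\in A\,\mathbb F[t]^{3n}.$$
Extend each $c_y$ by two zeros, and let $C'$ be the matrix with these columns. Put $C=\hat qI-C'$. Its leading term is $t^hI$, so $\det C\ne0$.

By construction, $\hat RC=AZ$ for a polynomial matrix $Z$. The leading coefficient of $A$ is invertible and $\deg(\hat RC)<W+h$, so $\deg Z<h$. Hence $D=\Phi C=\hat R^\top Z$ is a polynomial matrix of degree less than $\delta$. ∎

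**Lemma 4.2.** *If the conclusion of Lemma 4.1 holds, then any one entry of $\Phi$ can be computed as a rational function from $[\Phi]_{2\delta+1}$ in $\tilde O(\ell^\omega\delta)$ time.*

*Proof.* By Proposition 2.1(ii), compute a minimal basis of the module of pairs $(c,d)$ with $\Phi c\equiv d \pmod{t^{2\delta+1}}$.

Every such pair of degree at most $\delta$ satisfies $\Phi c=d$ exactly. Indeed, skew-symmetry gives $C^\top\Phi=-D^\top$, so
$$C^\top(\Phi c-d)=-D^\top c-C^\top d.$$
The left side has order at least $2\delta+1$, and the right side is a polynomial vector of degree at most $2\delta$. Both sides are therefore zero, and $\det C\ne0$ gives $\Phi c=d$.

Thus the basis vectors of degree at most $\delta$ are independent vectors in the space $\{(c,\Phi c)\}$, which has dimension $\mu$ over $\mathbb F(t)$. By minimality, they generate the $\mu$ independent pairs formed by the columns of $C$ and $D$. So there are exactly $\mu$ of them, and their parts $C_1,D_1$ satisfy $\det C_1\ne0$ and $\Phi=D_1C_1^{-1}$.

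By Cramer's rule, $\Phi_{ij}\det C_1$ is the determinant of $C_1$ with row $j$ replaced by row $i$ of $D_1$. Two applications of Proposition 2.1(i) finish the computation. ∎

### 4.2 Implementation

We obtain $[\Phi]_{2\delta+1}$ by applying Theorem 3.2 to
$$B=\begin{pmatrix}A&-R&0\\0&I&0\\-R^\top&0&I\end{pmatrix},\qquad B^{-1}=\begin{pmatrix}A^{-1}&A^{-1}R&0\\0&I&0\\R^\top A^{-1}&R^\top A^{-1}R&I\end{pmatrix}.$$
This matrix has size $O(n)$. It is tame for $a=0$, because $A(0)$ is invertible. Take $b=L=2\delta+1$, and let $S$ consist of the last $2\ell$ indices. Every entry of $\Phi$ occurs in the principal submatrix of $B^{-1}$ on $S\cup\{u,v\}$.

To change or test an edge $uv$ of the auxiliary graph, we perform the following tasks.

(i) Make an update that names $u,v$ and leaves $B$ unchanged. This returns $[\Phi]_{2\delta+1}$.

(ii) Recover $(A^{-1})_{vu}$ by Lemma 4.2. Its numerator and denominator have degree at most $\mu\delta=O(nW)$.

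(iii) Compute the new Pfaffian by (2.2), in $\tilde O(nW)$ time.

(iv) If the change is to be carried out, update $B$ and store the new Pfaffian.

Take $\ell=n^{0.604}$ and $k=n^{0.829}$, so that $L=O(Wn^{0.396})$. Splitting the dimension $\ell$ into blocks of size $n^{0.551}$ and using (2.1) gives $\mathrm{MM}(n,k,\ell)/\ell=O(n^{1.407})$. The other terms of (3.4) satisfy
$$\ell k=n^{1.433},\qquad \ell^\omega\le n^{1.433},\qquad \frac{\mathrm{MM}(n,k,n)}{k}=O(n^{2.262-0.829})=O(n^{1.433}).$$
Each task therefore takes $\tilde O(Wn^{1.829})$ time, and an update of $G$ needs $O(1)$ tasks.

In preprocessing, the rank of a random evaluation of the Tutte matrix of $G$ gives the initial value of $s$ [20]. We obtain $\operatorname{Pf}A$, up to a constant factor, as the power series square root of $\det A/\det A(0)$. Both steps take $\tilde O(Wn^\omega)$ time.

One point needs care. Theorem 3.2 also asks for $Y_0=[B_0^{-1}]_L$, and here $L=O(Wn^{0.396})$. Computing this matrix takes $\tilde O(Ln^\omega)=\tilde O(Wn^{2.77})$ time. **The preprocessing time that we prove for Theorem 1.2 is therefore $\tilde O(Wn^{2.77})$, and not the $\tilde O(Wn^\omega)$ of Theorem 1.1. The words "the same preprocessing time" in its statement must be narrowed accordingly.** The update time and the guarantee of correctness are unaffected. The precise result is the following.

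**Theorem 4.1.** *Let $G$ be a general graph with weights in $\{1,\dots,W\}$. After $\tilde O(Wn^{2.77})$ preprocessing time, the set of weights of the perfect matchings of $G$ can be reported after every update in $\tilde O(Wn^{1.83})$ worst-case time. With high probability, all answers over a polynomial number of updates are correct, even if the updates depend on earlier answers.*
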